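\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{Mat\'ern hypermodels with arbitrary length-scaling: a necessary and sufficient condition for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We determine exactly when finite difference approximations of the non-stationary Mat\'ern field $(1-\ell^2\Delta)v=\ell^{d/2}w$ converge in probability. The random length-scaling $\ell$ need not be continuous or bounded from either side, and its discrete versions are arbitrary. In dimensions two and three, the fields converge if and only if the length-scalings converge in measure and one scalar, the torsional rigidity, converges. In dimension one, the condition is convergence of $1/\ell$ in $L^3$. The main tool is a variance bound in dimensions two and three that is uniform over all length-scalings. With Dirichlet boundary conditions it gives convergence in every $L^p$, $p<\infty$, without any moment assumption on the hyperprior. We apply the result to hierarchies of any depth with Borel link functions. We also identify the limits of hypermodels with independent nodal values, such as Cauchy noise. These limits are stationary Gaussian fields.
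\end{abstract}

\section{Introduction}

A Bayesian inverse problem is posed for a function $v$, but it is solved for a vector $v_h$ on a mesh of width $h$. The estimates are meaningful only if they settle down when the mesh is refined. For non-Gaussian priors this is a delicate matter. Lassas and Siltanen 2004 \cite{LS} showed that total variation priors can lose their edge-preserving property in the limit.

Roininen, Girolami, Lasanen and Markkanen 2016 \cite{RGLM} built non-Gaussian priors on the stochastic partial differential equation for Mat\'ern fields \cite{LRL},
\begin{equation}\label{eq:spde}
\left(1-\ell(x)^2\Delta\right)v=\ell(x)^{d/2}w .
\end{equation}
Here $w$ is white noise, and the length-scaling $\ell=g(u)$ is a function of another random field. Their Theorem 4.3 states that the finite difference approximations converge in mean square when $u$ is a stationary Mat\'ern field, $g=\exp$, $d\le2$ and the boundary condition is periodic. They remark that the same holds for a Cauchy walk if $\ell$ is bounded from above and below. They also propose Cauchy noise as a hyperprior, without identifying a limit.

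Deep versions of the model were studied by Dunlop et al.\ 2018 \cite{DGST} and Latz et al.\ 2024 \cite{LTU}, and thresholded length-scalings were used by Chen et al.\ 2018 \cite{CDPS}. The closest convergence result that we know is due to Emzir et al.\ 2020 \cite{ELPRS}. They prove convergence in probability of a spectral Galerkin method on the torus, for $d\le3$ and finitely many layers, when the link function is smooth and satisfies exponential bounds. For deterministic bounded coefficients, finite element rates are given by Cox and Kirchner 2020 \cite{CK} and, with mass lumping, by Almeida-Sousa et al.\ 2026 \cite{ABS}. Broukal et al.\ 2026 \cite{BFO} bound sampling errors at a fixed resolution for a related hierarchy with smooth links. All these results give sufficient conditions, and their estimates depend on the size of the coefficients.

We give a condition that is both necessary and sufficient. We assume only that the potential and the noise intensity in \eqref{eq:spde}, after division by $\ell^2$, are locally integrable. Let $\tau$ solve $(\ell^{-2}-\Delta)\tau=1$, and let $\tau_h$ be its lattice counterpart. For $d=2,3$, Theorem \ref{th:main} states that, in probability,
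\[
v_h\to v\quad\Longleftrightarrow\quad \ell_h\to\ell\text{ in measure}\ \text{ and }\ \int\tau_h\to\int\tau .
\]
The second condition cannot be dropped. Behind the theorem is a property of \eqref{eq:spde} that appears to be new: for $d=2,3$, the expected squared $L^2$ norm of $v-\int v$ is bounded by a constant \emph{independent of $\ell$}. With Dirichlet boundary conditions the same holds for all $L^p$ moments of $v$. Hence a hierarchy with exponential links has, in that case, moments bounded uniformly in the depth.

Several ingredients are borrowed. The idea that the solution with right-hand side $1$ determines the limit of a sequence of elliptic problems is due to Dal Maso and Garroni 1994 \cite{DG}; see also Dal Maso and Murat 1997 \cite{DM}. Inequality \eqref{eq:mass} below is a lattice form of the $L^1$ estimate of Brezis and Strauss 1973 \cite{BS}. That small obstacles can create an extra potential goes back to Kac 1974 \cite{Kac} and to Cioranescu and Murat \cite{CM}. Lattice operators with independent potentials were homogenised, under moment conditions, by Biskup et al.\ 2017 \cite{BFK}. In our problem there is also a white noise whose amplitude grows with the potential, and this term is the main difficulty.

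Section \ref{sec:bayes} relates convergence of priors to convergence of estimates, and Section \ref{sec:priors} defines the models. Section \ref{sec:disc} contains the uniform bounds, the main theorem and the application to deep hierarchies. Section \ref{sec:rough} treats hypermodels with independent nodal values.

\section{Linear Bayesian estimation}\label{sec:bayes}

Suppose that we observe $y=\mathcal Av+e$, where $\mathcal A:L^2\to\mathbb R^n$ is bounded and linear, $e\sim\mathcal N(0,\Sigma)$ is independent of $v$, and $\Sigma$ is invertible. Posterior expectations are given by
\[
\E[F(v)\mid y]=\frac{\E[F(v)\Lambda(v)]}{\E\Lambda(v)},\qquad
\Lambda(f)=\exp\left(-\tfrac12|\Sigma^{-1/2}(y-\mathcal Af)|^2\right).
\]
The likelihood $\Lambda$ is positive, bounded and continuous. So if $v_h\to v$ in law in $L^2$, the posteriors converge weakly for every $y$. If $\E\|v_h-v\|_p^p\to0$ and $\E\|v\|_p^p<\infty$ for some $p\ge2$, the conditional mean estimates converge in $L^p$. It is therefore enough to study the priors.

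\section{Mat\'ern priors with measurable length-scaling}\label{sec:priors}

Let $\T=\mathbb R^d/\mathbb Z^d$ and $\nu=2-d/2$. We treat two cases together.
\begin{itemize}
\item \emph{Periodic case:} $D=\T$ and $d\in\{1,2,3\}$.
\item \emph{Dirichlet case:} $D\subset\T$ is any open set with $0<|D|<1$, and $d\in\{2,3\}$.
\end{itemize}
After rescaling, the second case covers every bounded open subset of $\mathbb R^d$. All functions on $D$ are extended by zero to $\T$. We write $\|\cdot\|$ for the norm of $L^2(\T)$ and for the operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\bar f=\int_\T f$. Constants $C$ depend only on $d$ and on their subscripts.

Let $\ell:D\to(0,\infty)$ be measurable and put $\kappa=1/\ell$ on $D$. Equation \eqref{eq:spde} becomes $(\kappa^2-\Delta)v=\kappa^\nu w$. We call $\ell$ \emph{admissible} if $\kappa^2$ and $\kappa^{2\nu}$ are locally integrable in $D$. This means $\kappa\in L^2_{\rm loc}(D)$ for $d=2,3$, and $\kappa\in L^3(\T)$ for $d=1$. Set
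\[
Q=\{\phi\in H^1_0(D):\kappa\phi\in L^2\},\qquad
\mathcal E(\phi,\psi)=\int\nabla\phi\cdot\nabla\psi+\kappa^2\phi\psi,
\]
where $H^1_0(\T)=H^1(\T)$. Every non-negative $\phi\in Q$ is a limit in $Q$ of non-negative functions in $C_c^\infty(D)$. Indeed, we may truncate $\phi$, replace it by $\min(\phi,\phi_n^+)$, where $C_c^\infty(D)\ni\phi_n\to\phi$ in $H^1$, and mollify. In particular, $C_c^\infty(D)$ is dense in $Q$.

For $S=\{x\in\T:\ell(x)\le m\}$ and $\phi\in Q$ we have $|S|\bar\phi^2\le2m^2\|\kappa\phi\|^2+2\|\phi-\bar\phi\|^2$. The Poincar\'e inequality then gives
\begin{equation}\label{eq:coercive}
\|\phi\|^2\le CM(\ell)\,\mathcal E(\phi,\phi),\qquad
M(\ell)=\inf_{m\ge0}\frac{1+m^2}{|\{x\in\T:\ell(x)\le m\}|}\in[1,\infty).
\end{equation}
By Chebyshev's inequality, $M(\ell)\le2+4\|\ell\|^2$. In the Dirichlet case, $M(\ell)\le(1-|D|)^{-1}$ for every $\ell$.

For $f\in L^2$, let $Gf\in Q$ solve $\mathcal E(Gf,\phi)=\langle f,\phi\rangle$ for all $\phi\in Q$. The operator $G$ is self-adjoint, preserves positivity, and is injective on $L^2(D)$. We call $\tau=G1$ the \emph{torsion function} and $\bar\tau$ the \emph{torsional rigidity}. We have $\tau>0$ a.e.\ in $D$, because $\int_S\tau\ge\langle1_S,G1_S\rangle>0$ whenever $S\subset D$ and $|S|>0$.

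White noise is an isonormal Gaussian process $w$ on $L^2(\T)$. The solution of \eqref{eq:spde} is defined by
\[
\langle v,f\rangle=w(Bf),\qquad B=\kappa^\nu G .
\]
We show after Lemma \ref{lem:suff} that $B$ is Hilbert--Schmidt for every admissible $\ell$. Thus $v$ is a Gaussian element of $L^2$.

\subsection{Hypermodels}\label{sec:hyper}

A hypermodel is a jointly measurable random field $\ell$ on a probability space $(\Omega,P)$ that is independent of $w$ and has admissible realisations. The field $v$ is then defined conditionally on $\ell$.

Deep hierarchies are an example. Take independent white noises $w^0,w^1,\dots$, a constant $\ell^0>0$, and links $g_j:\mathbb R\to(0,\infty)$. Define recursively on $D$
\begin{equation}\label{eq:deep}
\left(1-(\ell^j)^2\Delta\right)u^j=(\ell^j)^{d/2}w^j,\qquad \ell^{j+1}=g_j(u^j).
\end{equation}

\section{Discretisation and convergence}\label{sec:disc}

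Let $h=1/N$ tend to zero along some sequence. We identify a function on the lattice $h\mathbb Z^d/\mathbb Z^d$ with the step function that is constant on the cells $x+[-h/2,h/2)^d$. Let $P_h$ be averaging over cells, $\partial_i^\pm$ the forward and backward difference quotients, $\nabla_h=(\partial_i^+)_i$, and $\Delta_h=\sum_i\partial_i^-\partial_i^+$. For smooth $\phi$, we denote its restriction to the lattice by $\phi_h$. Let $D_h$ be the set of nodes $x$ with $x+(-h,h)^d\subset D$.

Given any $\ell_h:D_h\to(0,\infty)$, put $\kappa_h=1/\ell_h$ and extend both functions by zero. The finite difference scheme is
\begin{equation}\label{eq:scheme}
\left(1-\ell_h^2\Delta_h\right)v_h=\ell_h^{d/2}w_h\ \text{ on }D_h,\qquad v_h=0\ \text{ at the other nodes}.
\end{equation}
The discrete noise is defined by $\langle w_h,\psi\rangle=w(I_h\psi)$ for lattice functions $\psi$. We allow both choices made in \cite{RGLM}. For cell averages $I_h$ is the identity, and for the Steklov mollification it is multilinear interpolation. In both cases
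\begin{equation}\label{eq:Ih}
3^{-d/2}\|\psi\|\le\|I_h\psi\|\le\|\psi\|,\qquad I_hP_hf\to f\quad(f\in L^2).
\end{equation}

For $\lambda\ge0$, let $G_h^\lambda f$ be the solution of $(\lambda+\kappa_h^2-\Delta_h)z=P_hf$ on $D_h$ that vanishes at the other nodes. These operators are self-adjoint, and they preserve positivity by the discrete maximum principle. Put $G_h=G_h^0$, $\tau_h=G_h1$ and $B_h=\kappa_h^\nu G_h$. Then
\begin{equation}\label{eq:res}
\langle v_h,f\rangle=w(I_hB_hf),\qquad G_h-G_h^\lambda=\lambda G_hG_h^\lambda=\lambda G_h^\lambda G_h .
\end{equation}
The proof of \eqref{eq:coercive} also gives $\|G_h\|\le CM(\ell_h)$.

The discrete Fourier coefficients are $\widehat\psi(k)=h^d\sum_x\psi(x)e^{-2\pi ik\cdot x}$ for $k\in\mathbb Z^d\cap(-N/2,N/2]^d$. The eigenvalues $\mu_k$ of $-\Delta_h$ satisfy $16|k|^2\le\mu_k\le4\pi^2|k|^2$. Let $K_h\ge0$ be the convolution kernel of $(1-\Delta_h)^{-1}$ on the whole lattice. Then $\int K_h=1$, and the maximum $K_h(0)=\sum_k(1+\mu_k)^{-1}$ has order $1$, $\log(1/h)$ and $1/h$ for $d=1,2,3$, respectively.

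\subsection{Uniform bounds}

Let $\delta_y$ be $h^{-d}$ times the indicator of the cell containing $y$. The kernel of $G_h^\lambda$ is $\Gamma(x,y)=\Gamma_y(x)$, where $\Gamma_y=G_h^\lambda\delta_y\ge0$.

\begin{lemma}\label{lem:green}
Let $\lambda\ge0$ and $t=G_h^\lambda1$. For every $\ell_h$ and every $f\ge0$,
\begin{equation}\label{eq:mass}
\int\kappa_h^2\,G_h^\lambda f\le\int_Df-\lambda\int G_h^\lambda f .
\end{equation}
Moreover,
\begin{equation}\label{eq:fourier}
\widehat\Gamma_y(0)=t(y),\qquad|\widehat\Gamma_y(k)|\le\min\left(t(y),|k|^{-2}\right)\quad(k\ne0),
\end{equation}
and consequently
\begin{equation}\label{eq:L2}
\|\Gamma_y-t(y)\|^2\le C\min(1,t(y))^\nu .
\end{equation}
\end{lemma}

\begin{proof}
The function $z=G_h^\lambda f$ is non-negative and vanishes off $D_h$, so $\Delta_hz\ge0$ off $D_h$. Since $\Delta_hz$ sums to zero over the lattice, its sum over $D_h$ is non-positive. Summing the equation for $z$ over $D_h$ gives \eqref{eq:mass}.

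By symmetry, $\|\Gamma_y\|_1=\int\Gamma_y=t(y)$. The function $\delta_y+\Delta_h\Gamma_y$ equals $(\lambda+\kappa_h^2)\Gamma_y\ge0$ on $D_h$, is non-negative off $D_h$, and has integral one. Hence $\|\Delta_h\Gamma_y\|_1\le2$ and $\mu_k|\widehat\Gamma_y(k)|\le2$. This proves \eqref{eq:fourier}. Parseval's identity, with the sum split at $|k|=t(y)^{-1/2}$, gives \eqref{eq:L2}.
\end{proof}

For $\lambda\ge1$ the maximum principle gives $t\le1$, and so $\|\Gamma_y\|^2\le Ct(y)^\nu\le C$. Since $G_h=G_h^1(I+G_h)$, it follows that
\begin{equation}\label{eq:sup}
\|G_hf\|_\infty\le CM(\ell_h)\|f\| .
\end{equation}

The exponent $\nu$ in \eqref{eq:L2} matches the exponent in the noise intensity $(\kappa_h^2)^\nu$. This is the reason for the next result.

\begin{theorem}\label{th:bound}
Let $d\in\{2,3\}$. For every $h$, every deterministic $\ell_h$, every $\lambda\ge1$ and every $2\le p<\infty$,
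\begin{align}
\E\|v_h-\bar v_h\|^2&\le C,\label{eq:b1}\\
\|\kappa_h^\nu G_h^\lambda\|_\HS^2&\le C\left(|D|-\lambda\langle1,G_h^\lambda1\rangle\right)^\nu,\label{eq:b2}\\
\E\|v_h\|_p^p&\le C_pM(\ell_h)^p.\label{eq:b3}
\end{align}
For $d=1$, \eqref{eq:b3} holds with the additional factor $\|\kappa_h\|_3^{3p/2}$.
\end{theorem}

\begin{proof}
For $d=2,3$ we have $\nu\le1$. By \eqref{eq:L2}, Jensen's inequality and \eqref{eq:mass},
\[
\int\kappa_h(y)^{2\nu}\|\Gamma_y-t(y)\|^2dy\le C\int(\kappa_h^2t)^\nu\le C\left(|D|-\lambda\bar t\,\right)^\nu .
\]
For $\lambda=0$ the left-hand side bounds $\E\|v_h-\bar v_h\|^2$, by \eqref{eq:Ih}. For $\lambda\ge1$ the same calculation applies with $\|\Gamma_y\|^2$ in place of $\|\Gamma_y-t(y)\|^2$, and gives \eqref{eq:b2}.

For \eqref{eq:b3}, take $\lambda=1$ and write $v_h=v'+G_hv'$, where $v'=G_h^1(\kappa_h^\nu w_h)$. The variable $v'(x)$ is Gaussian, with variance at most
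\[
V(x)=\int\Gamma(x,y)^2\kappa_h(y)^{2\nu}dy .
\]
In view of \eqref{eq:sup}, it suffices to prove $\|V\|_p\le C_p$ for $1<p<\infty$.

Let $d=2$. The Hausdorff--Young inequality, \eqref{eq:fourier} and $t\le1$ give
\[
\|\Gamma_y\|_{p+1}^{p+1}\le\Big(\sum_k|\widehat\Gamma_y(k)|^{1+1/p}\Big)^p\le C_p\,t(y).
\]
By \eqref{eq:mass}, the measure $\Gamma(x,y)\kappa_h(y)^2dy$ has mass at most one. Jensen's inequality therefore gives
\[
\int V^p\le\int\kappa_h(y)^2\|\Gamma_y\|_{p+1}^{p+1}dy\le C_p\int\kappa_h^2t\le C_p .
\]

Let $d=3$. We use the classical bound $K_h(x)\le C/(h+|x|)$, and recall its proof. We have $K_h(x)=\int_0^\infty e^{-s}\prod_iH_s(x_i)\,ds$, where $H_s\le C(1+s^{-1/2})$ is the lattice heat kernel of the circle. This kernel decreases with the distance from the origin and has second moment at most $2s$. Hence also $H_s(x_i)\le Cs|x_i|^{-3}$. For $x\ne0$, use the latter bound for the largest coordinate when $s\le|x|^2$, and the former bound for all other factors.

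By the maximum principle, $\Gamma(x,y)\le K_h(x-y)$ at the nodes. Thus $\Gamma(x,y)\le C/|x-y|$ for all $x\ne y$ in $\T$. We now use Hedberg's splitting \cite{Hed}. Let $\rho\ge0$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. Separating the regions $|x-y|\le R$ and $|x-y|>R$, we obtain
\[
\int\rho\,\Gamma_y^2\le CR\,\mathcal M\rho(y)+CR^{-1}G_h^1\rho(y)\qquad(R>0).
\]
Minimise over $R$. Since $2\nu=1$, the Cauchy--Schwarz inequality, \eqref{eq:mass} and the maximal theorem give
\[
\int\rho V\le C\int\left(\mathcal M\rho\cdot\kappa_h^2G_h^1\rho\right)^{1/2}
\le C\|\mathcal M\rho\|_1^{1/2}\|\rho\|_1^{1/2}\le C_p\|\rho\|_{p/(p-1)} .
\]
The bound on $V$ follows by duality.

Finally let $d=1$ and $\lambda=0$. The discrete Sobolev inequality and the lattice form of \eqref{eq:coercive} give $\|\Gamma_y\|_\infty^2\le CM(\ell_h)\Gamma_y(y)$. So $\Gamma\le CM(\ell_h)$, and the variance of $v_h(x)$ is at most $CM(\ell_h)^2\|\kappa_h\|_3^3$.
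\end{proof}

\begin{remark}
For $d=1$ the additional factor cannot be omitted. Take $\kappa_h^2=1+\delta_0$. Then $M(\ell_h)\le2$ and $\tau_h(0)=(1+K_h(0))^{-1}$. Hence $\E\bar v_h^2\ge\frac13\|\kappa_h^{3/2}\tau_h\|^2$ grows at least like $h^{-1/2}$.
\end{remark}

\subsection{The convergence criterion}

In the next four lemmas, $\ell_h$ and $\ell$ are deterministic and $\ell$ is admissible.

\begin{lemma}\label{lem:compact}
Let $\lambda\ge0$ and $\sup_h\|G_h^\lambda\|<\infty$. Then $(G_h^\lambda)$ is relatively compact in the Hilbert--Schmidt norm. If $G_h^\lambda\to\widetilde G$ along a subsequence, then $\widetilde Gf\in H^1_0(D)$ and $\partial_i^\pm G_h^\lambda f\to\partial_i\widetilde Gf$ weakly in $L^2$, for every $f\in L^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:L2}, the kernels are bounded in $L^2(\T\times\T)$. For a lattice vector $\xi$, \eqref{eq:fourier} gives
\begin{equation}\label{eq:transl}
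\|\Gamma_y(\cdot+\xi)-\Gamma_y\|^2\le C\sum_{k\ne0}(|k||\xi|)^{1/2}|k|^{-4}\le C|\xi|^{1/2}.
\end{equation}
For general $\xi$ the bound is $C(|\xi|+h)^{1/2}$. The kernels are symmetric and $h\to0$, so the Kolmogorov--Riesz theorem gives compactness.

For $z_h=G_h^\lambda f$, the quantity $\|\nabla_hz_h\|^2\le\langle f,z_h\rangle$ is bounded. The multilinear interpolants of $z_h$ are thus bounded in $H^1_0(D)$, and they differ from $z_h$ by $O(h)$ in $L^2$. Hence $\widetilde Gf\in H_0^1(D)$. Summation by parts against smooth functions identifies the weak limits of the difference quotients.
\end{proof}

\begin{lemma}\label{lem:torsion}
Suppose that
\begin{equation}\label{eq:crit}
\ell_h\to\ell\text{ in measure}\qquad\text{and}\qquad\bar\tau_h\to\bar\tau .
\end{equation}
Then $\|G_h-G\|_\HS\to0$, and $\kappa_hG_hf\to\kappa Gf$ in $L^2$ for every $f\in L^2$. If $d=1$, then also $\|G_h-G\|_{L^2\to L^\infty}\to0$. Condition \eqref{eq:crit} holds whenever $\kappa_h\to\kappa$ in $L^2_{\rm loc}(D)$.
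\end{lemma}

\begin{proof}
Assume at first only that $\ell_h\to\ell$ in measure. Then $\kappa_h\to\kappa$ in measure and $M(\ell_h)$ is bounded, so Lemma \ref{lem:compact} applies. Let $\widetilde G$ be the limit of a subsequence of $(G_h)$. Take $f\ge0$, and put $z_h=G_hf$ and $z=\widetilde Gf$. We have
\begin{equation}\label{eq:energy}
\|\nabla_hz_h\|^2+\|\kappa_hz_h\|^2=\langle f,z_h\rangle ,
\end{equation}
so $z\in Q$ by Fatou's lemma. Test the equation for $z_h$ with $\phi_h$, where $0\le\phi\in C_c^\infty(D)$. Fatou's lemma, applied to $\kappa_h^2z_h\phi_h\ge0$, gives $\mathcal E(z,\phi)\le\langle f,\phi\rangle$. By density we may take $\phi=G\psi$ with $\psi\ge0$, and obtain $\langle z,\psi\rangle\le\langle Gf,\psi\rangle$. Thus $G-\widetilde G$ preserves positivity. In particular,
\begin{equation}\label{eq:limsup}
\limsup\bar\tau_h\le\bar\tau .
\end{equation}

Now assume \eqref{eq:crit}. For $0\le f\le1$ we have $0\le(G-\widetilde G)f\le(G-\widetilde G)1$, and the last function has integral zero. Hence $\widetilde G=G$, and the whole sequence converges. For any $f$, the pair $(\nabla_hG_hf,\kappa_hG_hf)$ converges weakly to $(\nabla Gf,\kappa Gf)$. By \eqref{eq:energy}, its squared norm tends to $\langle f,Gf\rangle=\mathcal E(Gf,Gf)$. The convergence is therefore strong.

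If $d=1$ and $\|f\|\le1$, then \eqref{eq:energy} bounds the increments of $G_hf$ by $\|G_h\|^{1/2}(|x-y|+h)^{1/2}$, and likewise for $Gf$. Convergence in $L^2$, uniformly in such $f$, thus implies convergence in $L^\infty$, uniformly in $f$.

Finally, let $\kappa_h\to\kappa$ in $L^2_{\rm loc}(D)$. Then $\ell_h\to\ell$ in measure. For $\phi\in C_c^\infty(D)$ and small $h$, the variational principle gives
\begin{equation}\label{eq:var}
\bar\tau_h\ge2\int\phi_h-\|\nabla_h\phi_h\|^2-\|\kappa_h\phi_h\|^2\longrightarrow2\bar\phi-\mathcal E(\phi,\phi).
\end{equation}
The supremum of the limit over $\phi$ is $\bar\tau$. With \eqref{eq:limsup}, this proves \eqref{eq:crit}.
\end{proof}

\begin{lemma}\label{lem:suff}
Assume \eqref{eq:crit} if $d=2,3$, and $\|\kappa_h-\kappa\|_3\to0$ if $d=1$. Then $\|B_h-B\|_\HS\to0$.
\end{lemma}

\begin{proof}
For $d=1$ we have $\kappa_h^\nu\to\kappa^\nu$ in $L^2$. The claim follows from Lemma \ref{lem:torsion} and the inequality $\|\psi A\|_\HS\le\|\psi\|\,\|A\|_{L^2\to L^\infty}$ for a function $\psi$ and an operator $A$.

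Let $d=2,3$. Then $B_hf\to Bf$ in measure, and $|B_hf|\le|\kappa_hG_hf|+|G_hf|$. The majorant converges in $L^2$ by Lemma \ref{lem:torsion}. So $B_h\to B$ strongly, and $\sup_h\|B_h\|<\infty$. Fix $\lambda\ge1$. By \eqref{eq:res},
\begin{equation}\label{eq:split}
B_h=\kappa_h^\nu G_h^\lambda+\lambda B_hG_h^\lambda .
\end{equation}
The operators $G_h^\lambda=G_h(I+\lambda G_h)^{-1}$ converge to $G^\lambda=G(I+\lambda G)^{-1}$ in the Hilbert--Schmidt norm. Hence $B_hG_h^\lambda\to BG^\lambda$ in that norm. The first term in \eqref{eq:split} converges strongly and obeys \eqref{eq:b2}. By Fatou's lemma, its limit obeys the limiting bound. Therefore
\[
\limsup_{h\to0}\|B_h-B\|_\HS^2\le C\left(|D|-\lambda\langle1,G^\lambda1\rangle\right)^\nu .
\]
As $\lambda\to\infty$, the operators $\lambda G^\lambda$ converge strongly to the projection onto $(\ker G)^\perp=L^2(D)$. So the right-hand side tends to zero.
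\end{proof}

The choice $\kappa_h=P_h\kappa$ on $D_h$ satisfies the hypothesis of Lemma \ref{lem:suff} for every admissible $\ell$. Thus $B$ is Hilbert--Schmidt and depends measurably on $\ell$, as required in Section \ref{sec:priors}.

For the converse we must recover both factors of $\kappa_h^\nu G_h$ from their product.

\begin{lemma}\label{lem:nec}
Suppose that $B_hf\to Bf$ in $L^2$ for every trigonometric polynomial $f$. Then \eqref{eq:crit} holds. If $d=1$, then also $\|\kappa_h-\kappa\|_3\to0$.
\end{lemma}

\begin{proof}
It suffices to prove the claim along a further subsequence of any given subsequence, so we pass to subsequences freely.

\emph{Step 1: $\|G_h\|$ is bounded.} Otherwise we may assume $M(\ell_h)\to\infty$. Then $D=\T$ and $\kappa_h\to0$ in measure. By \eqref{eq:L2}, $G_hf-\overline{G_hf}$ is bounded in $L^2$. Hence $\kappa_h^\nu\,\overline{G_hf}\to\kappa^\nu Gf$ in measure. We may assume that this convergence holds a.e.\ for the functions $1$ and $f=\cos2\pi x_1$. Division gives $Gf/G1=\lim\overline{G_hf}/\bar\tau_h$ a.e. So $Gf$ is a constant multiple of $G1$, which contradicts the injectivity of $G$.

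\emph{Step 2: $\kappa_h$ has a finite positive limit.} By Lemma \ref{lem:compact} we may assume $G_h\to\widetilde G$. We may also assume that $\tau_h\to\widetilde\tau:=\widetilde G1$ and $\kappa_h^\nu\tau_h\to\kappa^\nu\tau$ a.e. Recall that $\kappa^\nu\tau>0$ a.e.\ in $D$. At almost every point of $D$ where $\widetilde\tau=0$, we thus have $\kappa_h\to\infty$ and
\[
\kappa_h^2\tau_h=\kappa_h^{d/2}\cdot\kappa_h^\nu\tau_h\to\infty .
\]
But $\int\kappa_h^2\tau_h\le1$ by \eqref{eq:mass}. By Fatou's lemma, $\widetilde\tau>0$ a.e.\ in $D$. With $\theta=\widetilde\tau/\tau$, we obtain
\begin{equation}\label{eq:theta}
\kappa_h^\nu\to\kappa^\nu/\theta,\qquad\widetilde Gf=\theta\,Gf\qquad\text{a.e.\ in }D .
\end{equation}
The second identity holds first for trigonometric polynomials, and then for all $f\in L^2$ by density.

\emph{Step 3: $\theta=1$.} Let $\phi=e^{2\pi ix_1}$, and put $F(z)=\phi-z\Delta\phi-2\nabla\phi\cdot\nabla z$. The product rule in the weak formulation gives $\phi\tau=GF(\tau)$. Its lattice version is
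\[
\phi_h\tau_h=G_h\Big(\phi_h-\tau_h\Delta_h\phi_h-\sum_{j}\left(\partial_j^+\phi_h\,\partial_j^+\tau_h+\partial_j^-\phi_h\,\partial_j^-\tau_h\right)\Big).
\]
By Lemma \ref{lem:compact}, the argument of $G_h$ converges weakly to $F(\widetilde\tau)$. Hence $\phi\widetilde\tau=\widetilde GF(\widetilde\tau)$. Dividing by $\theta$ and using \eqref{eq:theta}, we get $\phi\tau=GF(\widetilde\tau)$. Injectivity now gives $F(\widetilde\tau)=F(\tau)$ in $D$. For the real function $z=\widetilde\tau-\tau$, this reads
\[
-4\pi^2z+4\pi i\,\partial_1z=0 .
\]
Taking real parts gives $z=0$. So $\bar\tau_h\to\bar\tau$, and $\ell_h\to\ell$ a.e.\ by \eqref{eq:theta}.

\emph{Step 4: $d=1$.} Here $\tau''=\kappa^2\tau-1\in L^1$, so $\tau\in C^1$. If $\tau(x_0)=0$, then $\tau'(x_0)=0$ and $0\le\tau(x)\le\int_{x_0}^x\kappa^2\tau$ on $[x_0,x_0+1]$. Gronwall's inequality would give $\tau\equiv0$. Thus $\min\tau>0$. By Lemma \ref{lem:torsion}, $\tau_h\to\tau$ uniformly. Therefore $\kappa_h^{3/2}=B_h1/\tau_h\to\kappa^{3/2}$ in $L^2$, which implies $\kappa_h\to\kappa$ in $L^3$.
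\end{proof}

We can now let the length-scalings be random.

\begin{theorem}\label{th:main}
Let $\ell$ be a hypermodel, and let $\ell_h:D_h\to(0,\infty)$ be arbitrary random lattice functions, such that $(\ell,(\ell_h)_h)$ is independent of $w$. Let $v$ and $v_h$ solve \eqref{eq:spde} and \eqref{eq:scheme}. The following are equivalent.
\begin{enumerate}
\item[(a)] $\|v_h-v\|\to0$ in probability.
\item[(b)] $\langle v_h-v,f\rangle\to0$ in probability for every trigonometric polynomial $f$.
\item[(c)] For $d=2,3$: $\ell_h\to\ell$ in measure on $\Omega\times D$, and $\bar\tau_h\to\bar\tau$ in probability.

For $d=1$: $\|1/\ell_h-1/\ell\|_3\to0$ in probability.
\end{enumerate}
When these conditions hold, the convergence improves as follows.
\begin{enumerate}
\item[(i)] In the Dirichlet case, $v_h\to v$ in $L^p(\Omega\times D)$ for every $p<\infty$.
\item[(ii)] In the periodic case with $d=2,3$, $v_h-\bar v_h\to v-\bar v$ in $L^p(\Omega;L^2)$ for every $1\le p<\infty$. Thus $v_h\to v$ in $L^p(\Omega;L^2)$ if and only if the scalars $|\bar v_h|^p$ are uniformly integrable.
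\item[(iii)] In the periodic case, the conclusion of (i) holds if $M(\ell_h)$, and for $d=1$ also $\|\kappa_h\|_3$, is bounded in $L^p(\Omega)$ for every $p<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal F$ be generated by $\ell$ and all the $\ell_h$. Given $\mathcal F$, the field $v_h-v$ is centred Gaussian, and
\begin{equation}\label{eq:cond}
\begin{split}
\E\left[\langle v_h-v,f\rangle^2\mid\mathcal F\right]&=\|I_hB_hf-Bf\|^2,\\
\E\left[\|v_h-v\|^2\mid\mathcal F\right]&=\|I_hB_h-B\|_\HS^2 .
\end{split}
\end{equation}
Clearly (a) implies (b). Under (b), the conditional variances in the first line tend to zero in probability. By \eqref{eq:Ih}, so does $\|B_hf-Bf\|$. Every subsequence has a further subsequence along which this holds almost surely for all elements of the trigonometric basis. Lemma \ref{lem:nec} applies to almost every realisation, and (c) follows.

Under (c), every subsequence has a further subsequence along which the hypothesis of Lemma \ref{lem:suff} holds almost surely. Moreover,
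\[
\|I_hB_h-B\|_\HS\le\|B_h-B\|_\HS+\|(I_hP_h-I)B\|_\HS ,
\]
and the last term tends to zero by \eqref{eq:Ih}. So the second line of \eqref{eq:cond} tends to zero in probability. The conditional Markov inequality gives (a).

In cases (i) and (iii), Theorem \ref{th:bound} shows that $(v_h)$ is bounded in every $L^p(\Omega\times D)$. In case (ii), \eqref{eq:b1} and the equivalence of Gaussian moments show that $(v_h-\bar v_h)$ is bounded in every $L^p(\Omega;L^2)$. The three statements now follow from (a) and Vitali's theorem.
\end{proof}

\begin{remark}
For $d=2,3$, condition (c) holds if $\kappa_h\to\kappa$ in $L^2_{\rm loc}(D)$ in probability, by Lemma \ref{lem:torsion}. In all our cases, the choice $\kappa_h=P_h\kappa$ gives a convergent scheme for every hypermodel. By Fatou's lemma, the continuum field therefore also satisfies $\E\|v-\bar v\|^2\le C$ for $d=2,3$, and $\E\|v\|_p^p\le C_p(1-|D|)^{-p}$ in the Dirichlet case.
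\end{remark}

\begin{remark}
Theorem 4.3 of \cite{RGLM} is a special case. There $\ell=e^u$ and $\ell_h=e^{u_h}$, where the centred Gaussian fields $u_h$ have bounded variances and converge to $u$ in $L^2(\Omega\times\T)$. Hence $e^{\pm u_h}\to e^{\pm u}$ in every $L^p(\Omega\times\T)$, and (iii) applies. That paper measures the error at the nodes. This makes no difference there, because $G$ then maps $L^2$ into $H^2\subset C^{1/4}$ with a norm polynomial in $e^{\|u\|_\infty}$. By Kolmogorov's criterion, a H\"older norm of $v$ has all moments.
\end{remark}

\begin{remark}\label{rem:nodes}
Let $d=2,3$ and $\kappa_h\to\kappa$ in $L^2_{\rm loc}(D)$. Condition \eqref{eq:crit} survives arbitrary changes of $\ell_h$ at $n_h=o(K_h(0))$ nodes. This allows $o(\log(1/h))$ nodes for $d=2$, and $o(1/h)$ nodes for $d=3$. To see it, let $\zeta=\max_yK_h(\cdot-y)/K_h(0)$, where $y$ runs over the changed nodes. Then $0\le\zeta\le1$, $\zeta=1$ at these nodes, and $\|\zeta\|^2+\|\nabla_h\zeta\|^2\le n_h/K_h(0)\to0$. Now use $(1-\zeta)\phi_h$ in \eqref{eq:var}.
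\end{remark}

\subsection{Deep hierarchies}

Discretise each layer of \eqref{eq:deep} by \eqref{eq:scheme}, with $\ell_h^0=\ell^0$ and $\ell_h^{j+1}=g_j(u_h^j)$ on $D_h$. The links below need not be continuous, and no growth condition is imposed.

\begin{theorem}\label{th:deep}
Suppose that each $g_j$ is Borel and that $1/g_j$ is bounded on bounded sets. Then all layers are well defined, and $\|u_h^j-u^j\|\to0$ in probability for every $j$. In the Dirichlet case, $u_h^j\to u^j$ in $L^p(\Omega\times D)$ for $2\le p<\infty$, and
\[
\E\|u_h^j\|_p^p\le C_p(1-|D|)^{-p}
\]
for all $h$, all $j$ and all choices of links.
\end{theorem}

\begin{proof}
We prove by induction that $\ell_h^j\to\ell^j$ in measure on $\Omega\times D$ and that $\|\kappa_h^j\|_\infty$ is bounded in probability. Both statements are clear for $j=0$. Assume them for $j$, and drop this index. Then $\kappa$ is almost surely bounded, so $\ell$ is admissible. Also $\|\kappa_h-\kappa\|_3\to0$ in probability. Theorems \ref{th:bound} and \ref{th:main} give all the claims about $u_h$. Let $\mathcal F$ be generated by the noises of the earlier layers.

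We first bound $\|u_h\|_\infty$. Let $z=(1-\Delta_h)^{-1}(\kappa_h^\nu w_h)$ on the whole lattice. Given $\mathcal F$, this field is Gaussian with variance at most $C\|\kappa_h\|_\infty^{2\nu}$. As in \eqref{eq:transl}, the variance of $z(x)-z(y)$ is at most $C\|\kappa_h\|_\infty^{2\nu}|x-y|^{1/2}$ at the nodes. Dudley's entropy bound gives $\E[\|z\|_\infty\mid\mathcal F]\le C\|\kappa_h\|_\infty^\nu$. On $D_h$ we have
\[
(\kappa_h^2-\Delta_h)(u_h-z)=(1-\kappa_h^2)z,\qquad(\kappa_h^2-\Delta_h)(1+\tau_h)=1+\kappa_h^2 ,
\]
and $u_h-z=-z$ at the other nodes. The maximum principle gives $|u_h-z|\le\|z\|_\infty(1+\tau_h)$. By \eqref{eq:sup}, $\|\tau_h\|_\infty\le CM(\ell_h)$, which is bounded in probability because $\ell_h\to\ell$ in measure. So $\|u_h\|_\infty$, and with it $\|1/g(u_h)\|_\infty$, is bounded in probability.

It remains to show that $g(u_h)\to g(u)$ in the measure $\mathsf m=P\otimes dx$ on $\Omega\times D$. Let $s_h(x)$ and $s(x)$ be the conditional standard deviations of $u_h(x)$ and $u(x)$. By \eqref{eq:cond}, $\|s_h-s\|\le\|I_hB_h-B\|_\HS\to0$ in probability. Also $s>0$ a.e.\ in $D$, because $s=0$ on a set $S\subset D$ implies $B1_S=0$ and hence $|S|=0$.

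Given $\varepsilon>0$, Lusin's theorem provides a continuous $\widetilde g$ that equals $g$ outside a set $A\subset\mathbb R$ with $|A|\le\varepsilon^2$. Conditional Gaussianity gives
\[
\mathsf m(u_h\in A)\le\mathsf m(s_h\le\varepsilon)+\varepsilon\le\mathsf m(s\le2\varepsilon)+\varepsilon+o(1),
\]
and the same bound holds for $u$. Since $\widetilde g(u_h)\to\widetilde g(u)$ in measure, letting $\varepsilon\to0$ proves the claim. The cells of $D_h$ exhaust $D$, so the induction is complete.
\end{proof}

\section{Limits of rough hypermodels}\label{sec:rough}

If the nodal values of $\ell_h$ are independent with a fixed non-degenerate law, then $\ell_h$ does not converge in measure, and condition (c) fails. The priors may still converge in law, and we now compute the limit. The law of the nodal values may depend on $h$.

Throughout this section $D=\T$, and the noise is discretised by cell averages. Put $\gamma_h=h^dK_h(0)$, which tends to zero, and
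\[
q_h=\frac1{\ell_h^2+\gamma_h},\qquad r_h=\frac{\ell_h^d}{(\ell_h^2+\gamma_h)^2}.
\]
The term $\gamma_h$ accounts for the action of a node on itself. Separating this action from the rest is the point interaction method for small obstacles; see Figari et al.\ 1985 \cite{FOT}.

\begin{theorem}\label{th:rough}
For each $h$, let the nodal values of $\ell_h$ be independent, identically distributed and independent of $w$. If $d=1$, assume that they are bounded below by a fixed positive constant. Suppose that $\E q_h\to a\in(0,\infty)$ and $\E r_h\to b$. Then $v_h$ converges in law in $L^2(\T)$ to the stationary Gaussian field
\[
v_*=\sqrt b\,(a-\Delta)^{-1}w .
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on the given sequence of laws.

\emph{Step 1: a law of large numbers.} We have $r_h\le q_h^\nu\le C(1+q_h)$, so $b<\infty$. Also $h^d\E q_h^2\to0$. For $d=1$ this holds because $q_h$ is bounded. For $d=2,3$ it follows from $h^dq_h\le1/K_h(0)\to0$. By independence, for every continuous $\psi$,
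\begin{equation}\label{eq:lln}
\int(q_h-a)\psi_h\to0,\qquad\int(r_h-b)\psi_h\to0\qquad\text{in }L^1(\Omega).
\end{equation}
A set of functions with bounded supremum and Lipschitz norms has finite $\varepsilon$-nets in the supremum norm. Hence the suprema of the absolute values in \eqref{eq:lln} over such a set also tend to zero in $L^1(\Omega)$.

\emph{Step 2: removing the self-interaction.} Fix a smooth $f$ with $0\le f\le1$. Put $z=G_h^1f$, $m=\kappa_h^2z$ and $\eta=z+\gamma_hm$. Then $m\ge0$, $\int m\le1$ by \eqref{eq:mass}, and
\begin{equation}\label{eq:eta}
m=q_h\eta,\qquad\kappa_h^{2\nu}z^2=r_h\eta^2,\qquad\|\eta-z\|_1\le\gamma_h .
\end{equation}
Let $K_h'$ be $K_h$ with its value at the origin replaced by zero. Let $*$ denote lattice convolution with weight $h^d$. From $z=K_h*(P_hf-m)$ we get
\[
\eta=K_h*P_hf-K_h'*m,\qquad\text{and so}\qquad0\le z\le\eta\le1 .
\]
The Fourier series show that $K_h$ converges in $L^2$ to the kernel of $(1-\Delta)^{-1}$. Also $\|K_h-K_h'\|_1=\gamma_h$. Given $\varepsilon>0$, there is thus a smooth $\chi$ with $\|K_h'-\chi_h\|_1\le\varepsilon$ for small $h$. The function $\widetilde\eta=\chi_h*(P_hf-m)$ is the restriction to the lattice of a function with $C^1$ norm at most $2\|\chi\|_{C^1}$. Since $m\le q_h$,
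\[
|\eta-\widetilde\eta|\le\varepsilon+\gamma_h+|K_h'-\chi_h|*q_h .
\]
Distinct nodes are independent, and therefore
\[
\E\int(1+q_h)|\eta-\widetilde\eta|\le C(\varepsilon+\gamma_h)+h^d|\chi(0)|\,\E(q_h+q_h^2)=C\varepsilon+o(1).
\]
Let $F$ be bounded and Lipschitz, and let $\phi$ be smooth. Apply the uniform version of \eqref{eq:lln} to $F(\widetilde\eta)\phi_h$, and then let $\varepsilon\to0$. We obtain
\[
\int(q_h-a)F(\eta)\phi_h\to0,\qquad\int(r_h-b)F(\eta)\phi_h\to0\qquad\text{in }L^1(\Omega).
\]
In the first limit take $F(s)=s$ on $[0,1]$ and a Fourier mode $\phi$. In the second take $F(s)=s^2$ on $[0,1]$ and $\phi=1$. By \eqref{eq:eta} and $(1-\Delta_h)z+m=P_hf$, we have in probability
\begin{equation}\label{eq:hom}
\widehat z(k)\to\frac{\widehat f(k)}{1+a+4\pi^2|k|^2}\quad(k\in\mathbb Z^d),\qquad\|\kappa_h^\nu z\|^2-b\|z\|^2\to0 .
\end{equation}

\emph{Step 3: convergence of the conditional laws.} Given any subsequence, choose a further one along which \eqref{eq:hom} holds almost surely for all trigonometric polynomials $f$ with rational coefficients and values in $[0,1]$. This family is closed under midpoints and has dense span. Fix such a realisation of $(\ell_h)$.

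By Lemma \ref{lem:compact}, $G_h^1\to(1+a-\Delta)^{-1}$ in the Hilbert--Schmidt norm. The limit has operator norm less than one. Hence $G_h=G_h^1(I-G_h^1)^{-1}\to(a-\Delta)^{-1}$, and $G_h^\lambda\to(\lambda+a-\Delta)^{-1}$, in the Hilbert--Schmidt norm. The operators $\kappa_h^\nu G_h^1$ are uniformly bounded. By polarisation and density, the second limit in \eqref{eq:hom} extends to all $f\in L^2$. Since $B_h=\kappa_h^\nu G_h^1(I+G_h)$, we get
\[
\|B_hf\|^2\to b\|(a-\Delta)^{-1}f\|^2\qquad(f\in L^2).
\]
So the finite-dimensional projections of $v_h$ converge in conditional law to those of $v_*$.

Let $\Pi_L$ be the projection onto the frequencies $|k|>L$. The conditional second moment of $\|\Pi_Lv_h\|$ is $\|B_h\Pi_L\|_\HS^2$. For $d=2,3$, \eqref{eq:split} and \eqref{eq:b2} give
\[
\limsup_{h\to0}\|B_h\Pi_L\|_\HS\le C\Big(\frac a{a+\lambda}\Big)^{\nu/2}+\lambda\sup_h\|B_h\|\;\|(\lambda+a-\Delta)^{-1}\Pi_L\|_\HS .
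\]
This tends to zero when $L\to\infty$ and then $\lambda\to\infty$. For $d=1$ the same conclusion follows from $\|B_h\Pi_L\|_\HS\le C\|G_h\Pi_L\|_\HS$. Thus the conditional laws converge weakly on $L^2$ to the law of $v_*$. Dominated convergence gives the theorem.
\end{proof}

\begin{remark}
The cell averages of Cauchy noise are independent copies of a standard Cauchy variable $X$. With the link $g(s)=c_1/(c_2+|s|)+c_3$ of \cite{RGLM}, where all $c_i>0$, Theorem \ref{th:rough} applies with
\[
a=\E\,g(X)^{-2},\qquad b=\E\,g(X)^{d-4}.
\]
The limiting prior is Gaussian and has the constant length-scaling $a^{-1/2}$. By Section \ref{sec:bayes}, the limiting posterior is Gaussian too. For fixed data, this hypermodel loses its spatial adaptivity under mesh refinement.
\end{remark}

\begin{remark}
Let $d=2,3$. At each node, independently, let $\ell_h=\sqrt{\gamma_h}$ with probability $\gamma_h$, and $\ell_h=1$ otherwise. Then $\ell_h\to1$ in every $L^p(\Omega\times\T)$ with $p<\infty$, and $\kappa_h\to1$ in $L^p(\Omega\times\T)$ for $p<2$. However, $a=3/2$, with $b=5/4$ for $d=2$ and $b=1$ for $d=3$. The limit is therefore not the field with $\ell=1$. So the condition on the torsional rigidity cannot be dropped, and the exponent $2$ in the last statement of Lemma \ref{lem:torsion} cannot be lowered. The expected number of exceptional nodes is $K_h(0)$, so Remark \ref{rem:nodes} is sharp as well.
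\end{remark}

\section{Conclusion and discussion}

We have characterised the convergence in probability of finite difference Mat\'ern hypermodels. In dimensions two and three, it depends only on convergence in measure of the length-scaling and on one scalar, which is computed by a single linear solve. The normalisation $\ell^{d/2}$ controls the fluctuations of the field for every length-scaling in these dimensions. Links may therefore be discontinuous and unbounded, at any depth.

Theorem \ref{th:main} compares fields driven by the same noise. Section \ref{sec:rough} shows that convergence in law can hold when this stronger convergence fails, and we have not classified all limits in law. We also give no convergence rates, which would require further assumptions on $\ell$ and $\ell_h$. Finally, the proofs use the maximum principle. They do not directly cover spectral discretisations or higher powers of the elliptic operator.

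\end{document}
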